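# Shortest Paths with Uncertainty in Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each edge of a DAG has an unknown length in a given interval and a price at which that length can be queried. The queries must be chosen in advance, and they must determine the shortest s-t distance to within κ whatever the answers are. Feder, Motwani, O'Callaghan, Olston and Panigrahy showed that the cheapest query set is very hard to approximate in general graphs, and left series-parallel graphs open.

For series-parallel graphs with arbitrary integer intervals and costs, we find queries that cost no more than the optimum for κ and guarantee error (1+ε)κ. The algorithm is deterministic and takes quasi-polynomial time for each fixed ε > 0. In polynomial time we obtain twice the optimal cost with error (2+ε)κ. Slack in the error is necessary. Without it, the cost cannot be approximated within $2^{\log^{1-\varepsilon} n}$ on series-parallel graphs with n edges, even with unit costs and intervals [0,1] and [1,1], unless NP has quasi-polynomial time algorithms.

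*Key words:* Shortest path, interval uncertainty, series-parallel graph, approximation scheme.

## 1 Introduction

Let G be a DAG with source s, sink t and n edges. The length of edge e lies in $[l_e,h_e]$ and can be learned at cost $w_e\ge 0$. Once a set Q of edges has been queried, the possible values of the shortest s-t distance form an interval. Its endpoints are obtained by setting all unqueried edges to their lower bounds, or all to their upper bounds.

The *error* err(Q) is the largest width of this interval over all possible answers. We write OPT(κ) for the least cost of a set Q with err(Q) ≤ κ. Finding such a set is the general offline problem of Feder et al. [7], with all s-t paths admitted. A path attaining the upper endpoint is within err(Q) of the shortest, so the queries yield a route as well as an estimate.

We study this problem when G is series-parallel. The difficulty is that the importance of an edge depends on exact comparisons between long sums. A change in one length, small compared with that length, can decide whether a very uncertain path is ever shortest. The lengths therefore cannot be rounded to a few significant digits. The decomposition of G may also have depth linear in n, so we cannot afford a noticeable loss at every composition.

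### 1.1 Motivation and Related Work

The model comes from Olston and Widom [10], who answer aggregation queries from cached intervals and refresh a few values to reach a required precision. A shortest path in a series-parallel graph is an arbitrarily nested query built from SUM and MIN, with each value appearing once. Our algorithms allow negative lengths, so they also cover nested SUM and MAX.

Feder et al. [7] proved polynomial hardness of approximation for general DAGs, even when both cost and error are relaxed. For series-parallel graphs they solved the case κ = 0. They gave approximation schemes for the cost when all paths have the same upper length, and for bi-trees and series compositions of bi-trees. They remarked that the full series-parallel problem appeared more difficult. We know of no later approximation algorithm for it.

The case of equal upper lengths is the deadline version of the discrete time-cost tradeoff problem; see Skutella [12], Svensson [14], and Daboul, Held and Vygen [5]. There it suffices to bound the unqueried width of every path, and the comparisons described above do not arise. Whether an edge can lie on an optimal path at all was studied by Chanas and Zieliński [4], who proved hardness even for planar networks. Our Proposition 7 is in the spirit of their result.

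We use several known tools: threshold rounding [7,12], trimming of knapsack and deadline-scheduling tables [11], heavy paths [13], merging over dyadic intervals [3], and shifting [2]. Keeping more precision near a running maximum resembles the exponential histograms of Datar, Gionis, Indyk and Motwani [6]. The main new steps are Propositions 3 and 4. Together they show that a summary of polylogarithmic size suffices to estimate err(Q), regardless of the depth of G and the size of its numbers.

### 1.2 Summary of Main Results

All intervals and costs are integral and written in binary, and N is the input length. We assume n ≥ 2 and allow parallel edges. Logarithms are to base 2 unless a base is shown.

Section 2 characterizes the error in a series-parallel graph. For any 0 < θ < 1 and ε > 0, it gives a polynomial-time algorithm with cost at most OPT(κ)/θ and error at most (1+ε)κ/(1−θ).

Section 3 contains the main result. In a series-parallel graph, queries of cost at most OPT(κ) and error at most (1+ε)κ can be found in time $2^{(\log N/\varepsilon)^{O(1)}}$. Consequently, minimizing the error under a hard budget has a quasi-polynomial time approximation scheme. We do not know whether polynomial time is possible for fixed ε.

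Section 4 shows that if the error must be at most κ, the cost is hard to approximate in series-parallel graphs, even with very simple data. Section 5 shows that our algorithms cannot be extended to all graphs of bounded treewidth, under the corresponding complexity assumptions.

**Definition 1** *A series-parallel graph is described by a binary tree. Its leaves are the edges, and each internal node is the series or parallel composition of its children. We identify a node v with its two-terminal subgraph. We write $L_v$ and $H_v$ for the distance between its terminals under the lengths l and h. A path* meets *v if it uses an edge of v, in which case it crosses v from terminal to terminal.*

**Definition 2** *A* witness *in v is a path p between the terminals of v, together with integers $0\le m_e\le h_e-l_e$ for $e\in p$, such that*
$$\sum_{e\in p\cap u}(l_e+m_e)\le H_u\qquad\text{for every node } u \text{ of } v \text{ that } p \text{ meets}.\tag{1}$$
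*Its* mass *is $\sum_{e\in p}m_e$, and its* load *is $\sum_{e\in p}(l_e+m_e)-L_v$. It is a* Q-witness *if $m_e=0$ for all $e\in p\cap Q$.*

The load is at least the mass. Two operations turn a Q-witness into another Q-witness. One is to lower some $m_e$. The other is to *clear* a node u that p meets: replace $p\cap u$ by a shortest path of u under l, with zero masses.

## 2 The Relaxed-Cost Case

**Proposition 1** *In a series-parallel graph, err(Q) is the largest mass of a Q-witness.*

**Proof:** Take a Q-witness. Give each edge of p length $l_e+m_e$ and every other edge length $h_e$. By induction, $p\cap u$ is shortest in each node u that p meets. This is immediate at a series node. At a parallel node, the other child has distance at least $H_u$, and (1) applies.

Now answer queries on p by $l_e$ and all other queries by $h_e$. The resulting interval has lower endpoint at most $\sum_{e\in p}l_e$ and upper endpoint at least $\sum_{e\in p}(l_e+m_e)$. Hence err(Q) is at least the mass. This argument also applies to witnesses with real masses.

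Conversely, fix any answers, and let $[\alpha_u,\beta_u]$ be the resulting interval for node u. We claim that for each $0\le x\le\beta_u-\alpha_u$ there is a Q-witness in u, with real masses, of mass x and with $\sum(l_e+m_e)\le\alpha_u+x$.

This holds for an edge. At a series node, divide x between the children. At a parallel node, use a child whose lower endpoint is $\alpha_u$; its upper endpoint is at least $\beta_u$. In both cases (1) holds at u because $\alpha_u+x\le\beta_u\le H_u$.

Thus err(Q) is the largest mass when real masses are allowed. By the first part, it is attained with integer answers. For integer answers and integer x, the induction can be carried out with integer masses. □

**Proposition 2** *Given κ > 0, ε > 0 and rational $f\in[0,1]^E$, in time polynomial in the input and 1/ε we can either find a witness with $\sum f_em_e>\kappa$, or certify that every witness has $\sum f_em_e\le(1+\varepsilon)\kappa$.*

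**Proof:** Let $J=\lfloor n/\varepsilon\rfloor+1$. To earn j points on edge e, use the least integer $0\le m_e\le h_e-l_e$ with $f_em_e\ge j\varepsilon\kappa/n$, if there is one.

For each node and each j ≤ J, compute the least value of $\sum(l_e+m_e)$ for a witness earning j points. At a series node, try all divisions of j. At a parallel node u, take the better child and discard values above $H_u$.

A witness earning J points has $\sum f_em_e>\kappa$. If there is none, every witness satisfies $\sum_e\lfloor f_em_en/(\varepsilon\kappa)\rfloor\le n/\varepsilon$, and so $\sum f_em_e\le(1+\varepsilon)\kappa$. □

**Theorem 1** *For a series-parallel graph and rational κ > 0, ε > 0 and 0 < θ < 1, a query set of cost at most OPT(κ)/θ and error at most (1+ε)κ/(1−θ) can be found in time polynomial in the input and 1/ε.*

**Proof:** For an integer C, consider the system
$$f\in[0,1]^E,\qquad\sum_e w_e(1-f_e)\le C,\qquad\sum_e f_em_e\le\kappa\ \text{ for every witness}.$$
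Lowering the masses on Q to zero turns any witness into a Q-witness. So if C ≥ OPT(κ), the indicator vector of the edges left unqueried by an optimal solution is feasible.

Run the ellipsoid method [8] with the procedure of Proposition 2 as the separation routine. The inequalities it returns have polynomial bit length. The method either proves infeasibility or reaches a point f, within the cost bound, that the procedure certifies. Binary search gives such a point with C ≤ OPT(κ).

Query $Q=\{e:f_e\le1-\theta\}$. The cost is at most C/θ. A Q-witness of mass x satisfies $(1-\theta)x\le\sum f_em_e\le(1+\varepsilon)\kappa$, and Proposition 1 bounds the error. □

## 3 The Optimal-Cost Case

We now allow no increase in cost. We first describe a procedure that estimates the error of a fixed Q while passing very little information up the tree. We then optimize over Q by dynamic programming on the states of this procedure. All ties are broken by a fixed rule.

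Let κ > 0, and assume that 1/ε is an integer greater than 2. Scale the lengths and κ so that $\sigma=\varepsilon\kappa/n$ is an integer, and put M = 2n/ε. In this section we use only Q-witnesses in which each $m_e$ belongs to $\{0,\sigma,\dots,M\sigma\}$. *Mass is measured in units of σ*, so it is an integer between 0 and nM. Loads keep their original units.

Let μ(Q) be the largest mass of such a witness in G. Rounding down the masses in Proposition 1 gives
$$\sigma\mu(Q)\le \mathrm{err}(Q),\qquad\text{and}\qquad \mathrm{err}(Q)\le\sigma\mu(Q)+\varepsilon\kappa\ \text{ if }\mu(Q)<M.\tag{2}$$

Put λ = log(N/ε). Let δ be the reciprocal of an integer, with $\delta=\Theta(\varepsilon/\log^2n)$ and a sufficiently small constant. For ρ > 0, the *ρ-class* of a positive integer x is $\lfloor\log_{1+\rho}x\rfloor$. Zero forms a class of its own.

**Definition 3** *A pair (y,x) of nonnegative integers is* valid *for a series-parallel graph v if v has a Q-witness of load at most y and mass at least x. A set S of valid pairs is a* γ-summary *of v if, for every valid (y,x), it contains some (y′,x′) with y′ ≤ y and x′ ≥ γx.*

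Every summary contains (0,0). If two graphs have γ-summaries S and S′, then the set S+S′ of coordinatewise sums is a γ-summary of their series composition.

A load may take exponentially many values as Q varies. The next proposition shows that few of them are needed. We apply it to nodes of G and to series compositions of disjoint nodes.

**Proposition 3** *For each such graph v we can compute a set $\Gamma_v$ of $2^{O(\lambda/\delta)}$ nonnegative integers, independent of Q and containing 0, with the following property. If (y,x) is valid and y′ is the largest element of $\Gamma_v$ not exceeding y, then $(y',\lceil(1-\delta)x\rceil)$ is valid.*

**Proof:** Assume x > 0, and take a witness of mass exactly x and load $y_0\le y$. Call a node *large* if it holds more than δx of the mass. The large nodes are closed under taking ancestors, and fewer than 1/δ of them are minimal. So there are at most $(2n)^{1/\delta}$ possibilities for the set of large nodes. The *fringe* consists of the nodes met by the path that are not large but have a large parent. It has at most n members.

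At a series node, the load is the sum of the loads of the children. At a parallel node u whose child c is used, it is the load in c plus $L_c-L_u$. If such a u is large, so is c. Therefore
$$y_0=A+\sigma x_0+B,$$
where A is determined by the set of large nodes, $x_0$ is the total mass on large edges, and B is the total load of the fringe.

Let B′ be B with all but its leading $\lceil\log n\rceil+1$ bits set to zero. Then $(1-1/n)B\le B'\le B$. If B > 0, clear the fringe node of largest load. This loses at most δx mass and saves at least B/n load. In either case we have a witness of mass at least (1−δ)x whose load is at most $A+\sigma x_0+B'\le y$.

Let $\Gamma_v$ consist of 0 and all numbers of the form $A+\sigma x_0+B'$. There are nM+1 choices for $x_0$. The number of choices for B′ is O(n) times the bit length of the loads. The size bound follows. □

To *compress* a summary, keep a pair of least load in each δ-class of masses, and apply Proposition 3 to each pair kept. A γ-summary becomes a $(1-\delta)^2\gamma$-summary with O(λ/δ) pairs, whose loads lie in $\Gamma_v$.

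Compressing at every node of a deep tree would lose too much. We therefore treat a whole path of the tree at once.

**Spines and schedules.** Starting from a node v, repeatedly descend to a child with the most edges. Listed from the bottom, the nodes visited form the *spine* $v_1,\dots,v_k=v$. Let $G_1$ be the edge $v_1$. For i ≥ 2, let $G_i$ be the child of $v_i$ that is off the spine; it has at most half the edges of v.

We regard i as a time. Call i an *entry* if i = 1 or $v_i$ is a parallel node, and a *job* otherwise. Define
$$P_i=\sum_{\text{jobs } j\le i}L_{G_j},\qquad D_i=\min_{j\ge i}\,(H_{v_j}-P_j).$$
The *deadlines* $D_i$ are nondecreasing and do not depend on Q.

A path in v meets $G_b$ for exactly one entry b, and it meets $G_i$ for every job i > b. Choose Q-witnesses in these graphs, with loads $y_i$. For i ≥ b define the *position*
$$z_i=L_{G_b}-P_b+y_b+\sum_{\text{jobs } b<j\le i}y_j .$$
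Condition (1) at $v_i$ says that $z_i+P_i\le H_{v_i}$. Positions never decrease, so the chosen witnesses form a witness of v exactly when $z_i\le D_i$ for all i ≥ b. Its load is $z_k+P_k-L_v$.

A *schedule up to time i* consists of an entry b ≤ i and such witnesses up to time i, obeying the deadlines up to time i. A pair (z,x) is *attainable at time i* if some schedule up to time i has $z_i\le z$ and total mass at least x.

**The procedure for one spine.** Assume that we have compressed summaries of all the $G_i$. For the edge $G_1$, compress the list of the loads and masses of all its witnesses.

An interval (a,i] of times is *dyadic* if its length is a power of two dividing a. For each dyadic interval I we form a summary $S_I$ of the series composition of the graphs of its jobs. If I has no job, $S_I=\{(0,0)\}$. If I is a single job, we use the given summary. Otherwise we compress the sum of the summaries of the two halves of I.

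Put $J=(1/\delta+1)(2\lceil\log n\rceil+2)$ and $\eta=\delta/(2J+2)$. We compute sets $R_i^0,\dots,R_i^J$ of pairs, starting from empty sets at time 0. At time i = 1,…,k we do the following.

1. If i is an entry, each (y,x) in the summary of $G_i$ gives the candidate $(L_{G_i}-P_i+y,\,x)$ for $R_i^0$, provided its first coordinate is at most $D_i$.
2. For 1 ≤ j ≤ J and each dyadic I = (a,i], each $(z,x)\in R_a^{j-1}$ and $(y,x')\in S_I$ give the candidate $(z+y,\,x+x')$ for $R_i^j$, provided $z+y\le D_{a+1}$.
3. Let the *record* $F_i$ be the largest mass of any candidate at times up to i. If there has been no candidate, skip steps 4 and 5.
4. For each j, group the candidates (z,x) by both the η-class of x and the η-class of $F_i-x$. Put one candidate of least z from each group into $R_i^j$.
5. Add the *restart pair* $(D_i,F_i)$ to $R_i^0$.

The output is the set
$$S^*=\{(z+P_k-L_v,\;x):(z,x)\in R_k^j,\ 0\le j\le J\}.$$

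**Proposition 4** *If all the $S_I$ and the summaries of the $G_i$ are γ-summaries, then $S^*$ is a $(1-\delta)^3\gamma$-summary of v.*

**Proof:** Every pair produced at time i is attainable at time i. This is clear in step 1. In step 2, all positions during I are at most $z+y\le D_{a+1}$, and the deadlines are nondecreasing. For step 5, take a schedule that attains the record and extend it by jobs of zero load. Hence all pairs in $S^*$ are valid.

Now fix a schedule up to time k, with entry b, positions $z_i$ and mass x. We must find a pair at time k with position at most $z_k$ and mass at least $(1-\delta)^3\gamma x$.

*Blocks.* Put $a_0=b$. If $a_r<k$, let $a_{r+1}$ be the first time $i>a_r$ with $z_i>D_{a_r}$, or k if there is no such time. Call $(a_r,a_{r+1}]$ block r. For every block except the last,
$$D_{a_r}<z_{a_{r+1}}.\tag{3}$$

Divide each block into at most $2\lceil\log n\rceil+2$ dyadic *pieces*, with the last time of the block as a piece by itself. Every piece (a,i] satisfies
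$$z_i\le D_{a+1}.\tag{4}$$
For the last piece of a block this holds because i = a+1. For the others it holds because $z_i\le D_{a_r}$.

*Phases.* Group the blocks other than the last by their index modulo 1/δ. One group carries mass at most δx; call its blocks *skipped*. Cut the schedule into *phases* at the start of each skipped block. The first phase includes the witness in $G_b$, and every later phase begins with a skipped block. A phase has at most 1/δ+1 blocks, and hence at most J pieces.

We follow one pair through each phase. In the first phase we start with the candidate from step 1 that approximates the witness in $G_b$. In a later phase beginning at time a, we start with the restart pair $(D_a,F_a)$.

For each piece I in turn we add a member of $S_I$. In a skipped block we add (0,0). Otherwise we add a pair with no more load than the schedule has in I, and at least γ times its mass in I. Whenever we form a candidate, we replace it by the pair kept from its group in step 4. This does not increase the position.

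During a skipped block starting at a, the position stays at most $D_a$. By (3), it is at most the position of the schedule when that block ends, and it remains so for the rest of the phase. In the first phase this holds from the start. Together with (4), this shows that every sum we form passes the test in step 2. It also shows that the final position is at most $z_k$.

*Loss of mass.* When a candidate of mass x′ is replaced at time i, the mass lost is at most
$$\eta\min(x',\,F_i-x').\tag{5}$$
A phase makes at most J+1 replacements.

Consider a phase other than the last, ending at time a′. Let F be the record in its restart pair, or 0 for the first phase. Let X be γ times the unskipped mass of the schedule in this phase. We claim that
$$F_{a'}\ge F+(1-\delta)X.\tag{6}$$
We may assume $F_{a'}\le F+X$. Then every record during the phase is at most F+X. As long as the total loss in the phase is at most X, our candidate has mass at least F−X, so by (5) its replacement loses at most 2ηX. By induction the total loss is at most 2(J+1)ηX = δX, which proves (6).

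In the last phase we use the other bound in (5). Its replacements retain at least a fraction $(1-\eta)^{J+1}\ge1-\delta$ of the mass. Summing (6) over the earlier phases, the final mass is at least $(1-\delta)^2\gamma$ times the unskipped mass of the schedule. That mass is at least (1−δ)x. □

Inequality (6) is what makes long spines harmless. There may be many phases, but the loss in each is charged only to the mass gained in that phase.

We compress $S^*$ to obtain the summary of v. The summaries of the graphs $G_i$, i ≥ 2, are obtained recursively in the same way. One spine loses a factor $(1-\delta)^{O(\log n)}$, counting the compressions used for the $S_I$. The recursion has depth at most log n + 1. By the choice of δ, we obtain a (1−ε)-summary of G. Its largest mass $\hat\mu(Q)$ therefore satisfies
$$(1-\varepsilon)\mu(Q)\le\hat\mu(Q)\le\mu(Q).\tag{7}$$

**Proposition 5** *The procedure can be run with a state at each time i that is determined by the state at time i−1 and the summary of $G_i$. As Q varies, there are at most $2^{(\lambda/\varepsilon)^{O(1)}}$ different states at each time.*

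**Proof:** Let A(i) consist of i and the numbers obtained from it by zeroing some number of its lowest bits. Consecutive elements of A(i) bound dyadic intervals. The state holds $F_i$, the summaries of these intervals, and the sets $R_a^j$ for $a\in A(i)$.

If $(i-2^r,i]$ is dyadic, then $i-2^r\in A(i-1)$. For r ≥ 1, its left half is one of the intervals stored at time i−1. So we can compute the summaries of all dyadic intervals ending at i in order of length, and then carry out steps 1–5. Since $A(i)\setminus\{i\}\subseteq A(i-1)$, the rest of the new state is already stored.

The state contains O(log n) compressed summaries and $O(J\lambda^2\eta^{-2}\log n)$ further pairs. Each mass takes O(λ) bits. Each position is a deadline or an entry position, plus at most J loads from the summaries $S_I$. Each of these terms is specified by a time or an interval and, where needed, an element of the corresponding set Γ. By Proposition 3, a position therefore takes O(Jλ/δ) bits. Finally, J, 1/δ and 1/η are all polynomial in λ/ε. □

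**Theorem 2** *For a series-parallel graph, κ ≥ 0 and 0 < ε < 1, a query set of cost at most OPT(κ) and error at most (1+ε)κ can be found deterministically in time $2^{(\log N/\varepsilon)^{O(1)}}$.*

**Proof:** Errors in the original instance are integers, so the case κ = 0 follows by running the algorithm with κ = 1/4. Assume κ > 0.

For each spine, each time i and each state that can occur at that time, we compute a cheapest set of queries within $v_i$ that produces the state. The graphs $v_{i-1}$ and $G_i$ have no edges in common, and costs add. So it suffices to try every state at time i−1 with every possible summary of $G_i$, each with its cheapest query set. At the top of a spine this gives a cheapest query set for each possible summary. Propositions 3 and 5 bound the running time.

Return a cheapest Q with $\sigma\hat\mu(Q)\le\kappa$. By (2) and (7), every set of error at most κ satisfies this condition. Hence Q costs at most OPT(κ).

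Since κ = Mσ/2 and ε < 1/2, inequality (7) gives μ(Q) < M. Then (2) gives
$$\mathrm{err}(Q)\le\frac{\kappa}{1-\varepsilon}+\varepsilon\kappa\le(1+3\varepsilon)\kappa .$$
Decreasing ε by a constant factor completes the proof. □

**Corollary 1** *Given a series-parallel graph and a budget, in time $2^{(\log N/\varepsilon)^{O(1)}}$ we can find queries within the budget whose error is at most 1+ε times the least error achievable within that budget.*

For the proof, apply Theorem 2 with κ = 0 and with each power of 1+ε from 1 until it exceeds $\sum_e(h_e-l_e)$. Take the first answer within the budget, and rescale ε.

## 4 The Exact-Error Case

We now require error at most κ. Call an edge of cost zero *free*. We may assume that all free edges are queried. We use two constructions.

A *choice* among graphs $A_1,\dots,A_q$ is formed by appending a free edge [0,Ω] to each $A_i$ and placing the results in parallel. Here all lengths are nonnegative and $\Omega=\max_iH_{A_i}$. Condition (1) then holds automatically at the new nodes. So a Q-witness of the choice is just a Q-witness of one $A_i$, with the same value of $\sum(l_e+m_e)$.

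A *threshold* T is an edge [T,T] placed in parallel with a graph. It retains exactly those witnesses of the graph with $\sum(l_e+m_e)\le T$, and adds no witness of positive mass.

**Proposition 6** *For series-parallel graphs with data in binary, deciding whether OPT(κ) = 0 is co-NP-hard. Hence no polynomial-time algorithm achieves error κ with any finite approximation ratio for the cost, unless P = NP.*

**Proof:** Take a subset sum instance with positive integers $a_1,\dots,a_q$ and target S > 0. For each i, form a choice between an edge [0,0] and an edge $[a_i,2a_i]$ of cost 1. Put these choices in series and add the threshold 2S.

Query only the free edges. A path selecting numbers with sum a ≤ 2S supports mass min(a, 2S−a), and a path with a larger sum supports no witness. So the error exceeds κ = S−1 exactly when some subset sums to S. □

The hardness is not only a matter of large numbers.

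**Theorem 3** *Consider series-parallel graphs with unit costs in which every interval is [0,1] or [1,1]. Approximating OPT(κ) within any constant is NP-hard. For every fixed ε > 0, it cannot be approximated within $2^{\log^{1-\varepsilon}n}$ in quasi-polynomial time, unless NP has quasi-polynomial time algorithms.*

**Proof:** There is a constant c > 1 such that approximating the minimum vertex cover size within c is NP-hard in graphs of maximum degree 3 [1]. Take such a graph, with vertices 1,…,q and minimum cover size τ ≥ 1. Color it properly with colors 0,…,3.

Give a vertex i of color d the *code* $a_i=i(q+1)^d$. Put $Z=(q+1)^4$, and give each edge {i,j} the code $Z-a_i-a_j$. Suppose we select one edge and at most one vertex of each color. By uniqueness of representation in base q+1, the codes sum to Z exactly when the selected vertices are the two ends of the selected edge.

We construct graphs $X_r$ and integers $\kappa_r$. Some edges are *forbidden*, and for now may not be queried. We maintain two properties:

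- every allowed query set in $X_r$ has error $\kappa_r$ or $\kappa_r+1$;
- the least cost of error $\kappa_r$ is $\tau^r$.

Let $X_0$ be one edge [0,1] of cost 1, and let $\kappa_0=0$. For r ≥ 1 put
$$g=4(\kappa_{r-1}+1),\qquad R=gZ+4H_{X_{r-1}}+1,\qquad\kappa_r=gZ+2\kappa_{r-1}+1 .$$
Let Y(a) denote a forbidden edge $[aR,\,aR+ga]$.

For each color, form a choice with one empty branch and one branch for each vertex i of that color. The branch of i is $Y(a_i)$ in series with its own copy of $X_{r-1}$. Form a fifth choice with a branch $Y(Z-a_i-a_j)$ for each edge {i,j}. Put the five choices in series and add the threshold (Z+1)R−1. Finally, let $X_r$ be a choice between this graph and a forbidden edge $[0,\kappa_r]$.

The last edge ensures that the error is at least $\kappa_r$. Consider a path through the five choices, with total code a.

- If a > Z, its lower length exceeds the threshold, so it supports no witness.
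- If a < Z, its mass is at most $g(Z-1)+4(\kappa_{r-1}+1)\le\kappa_r$.
- If a = Z, it passes through the copies for the two ends of an edge and through no others. By the choice of R, the threshold imposes no restriction. The largest mass is gZ plus the errors of these two copies.

Thus the error is at most $\kappa_r+1$. It equals $\kappa_r$ exactly when the copies with error $\kappa_{r-1}$ form a vertex cover. The least cost of this is $\tau\cdot\tau^{r-1}$, which establishes both properties.

In the final graph $X_r$, give each forbidden edge cost $q^r+1$, so that $\mathrm{OPT}(\kappa_r)=\tau^r$. The size of the graph and all its numbers are $q^{O(r)}$.

Replace each edge [l,h] by a path of l edges [1,1] and h−l edges [0,1], each with the original cost. This preserves the optimum. Let U be the number of free edges. Multiply all positive costs by U, and give the free edges cost 1. The optimum now lies between $U\tau^r$ and $U(\tau^r+1)$. Replace each edge of cost w by w parallel copies of unit cost. By Proposition 1, the copies behave as one unqueried edge until all are queried, so the optimum is unchanged. The result has $n=q^{O(r)}$ edges.

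An approximation ratio ρ determines τ to within a factor $(2\rho)^{1/r}$. For constant ρ, a constant r makes this less than c. For $\rho=2^{\log^{1-\varepsilon}n}$ and large q, it suffices to take $r=\lceil(\log q)^{1/\varepsilon}\rceil$, and n is then quasi-polynomial in q. □

In these instances κ ≤ n, so error (1+ε)κ with ε < 1/n means error κ. The running time in Theorem 2 therefore cannot be made polynomial in both N and 1/ε unless P = NP.

## 5 The Bounded-Treewidth Case

**Proposition 7** *For DAGs of pathwidth at most 5 with data in binary, deciding whether OPT(0) = 0 is co-NP-hard. On these graphs it is therefore NP-hard to achieve any finite multiplicative guarantees for cost and error simultaneously.*

**Proof:** Take a partition instance [9] with positive integers $a_1,\dots,a_q$ of sum 2S. Use vertices $s=u_0,\dots,u_q$ and $v_q,\dots,v_0=t$, and put Ω = 2S+3.

For each i, join $u_{i-1}$ to $u_i$ by an edge $[a_i,\Omega]$, and also by two edges [0,Ω] through a new vertex $c_i$. Join $v_i$ to $v_{i-1}$ in the same way, through a new vertex $d_i$. Add an edge $(c_i,d_i)$ of known length 0. Add edges $(u_0,v_q)$ and $(u_q,v_0)$ of known length S+2. Finally, add $e^*=(u_q,v_q)$ with interval [1,2] and cost 1. All other edges are free.

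Suppose that some answers on the free edges leave a positive error. With $e^*$ at length 1, every shortest path then uses $e^*$. Such a path cannot visit both $c_i$ and $d_i$, so it pays at least $a_i$ on one of the two sides. It is strictly better than the detours of length S+2, so the numbers it pays on each side sum to at most S. This gives a partition.

Conversely, a partition gives a path through $e^*$ that pays S on each side and visits exactly one of $c_i,d_i$ for each i. Answer with lower bounds on this path and upper bounds elsewhere. The distance is then 2S plus the length of $e^*$, so $e^*$ must be queried.

For a path decomposition, use the bags $\{u_{i-1},v_{i-1},u_i,c_i\}$, $\{v_{i-1},u_i,c_i,d_i\}$ and $\{v_{i-1},u_i,d_i,v_i\}$ for i = 1,…,q in order, and add $u_q$ and $v_q$ to every bag. □
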